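# Unsplittable Flow on Trees: Ratios Doubly Logarithmic in the Range of Demands or Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unsplittable flow problem (UFP) on trees without the no-bottleneck assumption. Suppose that the tree has $n$ vertices and there are $k$ requests, whose demands lie within a factor $U$ of each other and whose weights lie within a factor $W$. We give a randomized polynomial-time $O(\log\log\min\{n,k,U,W\})$ approximation. Thus a bound on either of the two ranges gives a doubly logarithmic ratio independent of the size of the tree. The best previously published ratios in these parameters were $O(\log n)$, even for unit weights, and $O(\log U)$. The algorithm rounds a new polynomial-size LP relaxation, for which we prove a matching integrality gap. We also obtain an absolute constant ratio in time $k^{O(W)}$ times a polynomial, and a randomized $O(\log\log\min\{n,k,U\})$ approximation for non-negative submodular objectives.

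## 1 Introduction

An instance of UFP on trees consists of an $n$-vertex tree $T=(V,E)$ with edge capacities $c_e$, and $k$ *requests*. Request $i$ has a path $P_i$ with at least one edge, a demand $d_i>0$ and a weight $w_i>0$. A set of requests is *routable* if, on every edge $e$, its members that use $e$ have total demand at most $c_e$. We seek a routable set of maximum weight. We assume that each request is routable on its own, and we write
$$U=d_{\max}/d_{\min},\qquad W=w_{\max}/w_{\min}.$$
Logarithms are to base 2. Inside asymptotic notation, $\log\log z$ stands for $\log\log(z+3)$.

Under the *no-bottleneck assumption* $d_{\max}\le\min_e c_e$, the natural LP gives a constant ratio [6]. Without that assumption its gap is $\Omega(n)$ already on a path [4], and grouping the requests by demand gives only $O(\log U)$ (see [4, 5]). Chekuri, Ene and Korula [5] obtained the first polylogarithmic ratios for trees: $O(\log n)$ for unit weights and $O(\log n\cdot\min\{\log n,\log k\})$ in general. Adamaszek, Chalermsook, Ene and Wiese [1] later obtained $O(p)$ on trees of pathwidth $p$, and hence $O(\log n)$ on all trees. We know of no better published bound, even for unit weights.

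Our main result is that the ratio can be made doubly logarithmic in whichever parameter is smallest.

**Theorem 1.1.** *UFP on trees has a randomized polynomial-time $O(\log\log\min\{n,k,U,W\})$ approximation. The guarantee holds in expectation, against the optimum of a polynomial-size LP relaxation.*

The bound $O(\log\log U)$ places no restriction on the tree or the weights. The bound $O(\log\log W)$ places none on the tree or the demands, and it is constant for unit weights. With more time, the dependence on $W$ can be removed from the ratio.

**Theorem 1.2.** *There is an absolute constant $C$ such that UFP on trees has a randomized $C$-approximation whose running time is $k^{O(W)}$ times a polynomial in the input size.*

For our relaxation, Theorem 1.1 cannot be improved in any of its parameters.

**Theorem 1.3.** *There are arbitrarily large instances on which the relaxation of Theorem 1.1 has integrality gap $\Omega(\log\log\max\{n,k,U,W\})$.*

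**Submodular Objectives:** The weights may be replaced by a submodular function on sets of requests. For this problem, [1] gives the ratio $O(p\log n)$, which is $O(\log^2 n)$ in general. Our rounding is a monotone contention resolution scheme in the sense of Chekuri, Vondrák and Zenklusen [7], and so we get the following.

**Theorem 1.4.** *For a non-negative submodular objective given by a value oracle, UFP on trees has a randomized polynomial-time $O(\log\log\min\{n,k,U\})$ approximation.*

The two ranges need only be bounded locally.

**Corollary 1.5.** *Theorems 1.1 and 1.4 remain true if $U$ and $W$ denote the largest demand ratio and the largest weight ratio between two requests that share an edge.*

**Other Related Work and Discussion:** On a path, UFP has a constant-factor approximation [2] and even a PTAS [9]. On trees, Friggstad and Gao [8] gave a compact LP matching the guarantee of [5], and showed that rank constraints do not suffice for a constant gap. Our constraints (2) and (3) are related to the blocking constraints of [5, 8]. We add cut variables, which account for many small requests that together exhaust the room left by a large one.

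The algorithm of [5] splits the tree recursively and keeps the requests of a single level of the recursion. We also refine the tree level by level, but we associate with each request an *interval* of levels. Roughly, requests whose intervals have similar lengths can be rounded together. The refinement is guided by the fractional solution, and this lets us handle all long intervals with $O(\log\log U)$ classes, however many levels there are. For linear weights, only $O(\log W)$ levels are needed.

Several tools come from earlier work. Decomposing a tree by a set closed under lowest common ancestors is standard, and a related decomposition is used for UFP in [12]. Lemma 3.2 adapts the scheme for trees in [7] and the demand grouping of [10]. The instances of Theorem 1.3 encode Burling's graphs [3], using the tree representation of Pournajafi and Trotignon [13] and a rescaling of Walczak's weights [14]. A related $O(\log\log n)$ coloring bound appears in [11].

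## 2 An LP Relaxation for UFP on Trees

Root $T$ arbitrarily. An edge of capacity less than $d_{\min}$ is used by no request, so we may raise its capacity to $d_{\min}$.

An edge $e\in P_i$ is *tight* for $i$ if $d_i>c_e/2$. In that case its *slack* is $\sigma_i(e)=c_e-d_i$, which is less than $d_i$. A request is *big* if it has a tight edge.

For a path $Q$ with at least one edge, let $\beta(Q)$ be its minimum capacity. Let $\sigma_i(Q)$ be the least slack of an edge of $Q$ that is tight for $i$, or $\infty$ if there is none. If $Q$ is directed, let $\mathcal R(Q)$ be the set of requests that contain the first vertex of $Q$ and have a tight edge on $Q$.

In the following relaxation $Q$ ranges over the directed paths of $T$, and $\beta(Q)/0=\infty$.

**Tree-LP** $\quad\max\sum_i w_ix_i$

$$
\begin{array}{rcllr}
\sum_{i:\,e\in P_i}d_ix_i&\le&c_e&(\forall e)&(1)\\
\sum_{i\in\mathcal R(Q)}\min\{1,\beta(Q)/\sigma_i(Q)\}\,x_i&\le&4&(\forall Q)&(2)\\
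\sum_{i\in\mathcal R(Q)}y_{i,Q}&\le&1&(\forall Q)&(3)\\
y_{i,Q}+\sum_{e'\in Q}z_{i,e,e'}&\ge&x_i&(\forall Q,\ i\in\mathcal R(Q),\ e\in Q\text{ tight for }i)&(4)\\
\sum_{e'\in E}c_{e'}z_{i,e,e'}&\le&4\sigma_i(e)\,x_i&(\forall i,\ e\text{ tight for }i)&(5)
\end{array}
$$

Here $x\in[0,1]^k$ and $y,z\ge0$. Informally, each tight edge of a selected request buys a cut whose capacity is proportional to the slack, and the request blocks the paths that avoid this cut.

**Lemma 2.1.** *The incidence vector of every routable set $S$ extends to a feasible solution of **Tree-LP**.*

**Proof:** Constraint (1) is clear. Note that no edge is tight for two members of $S$.

For (2), choose for each member of $S\cap\mathcal R(Q)$ an edge attaining $\sigma_i(Q)$. Number these members $1,2,\dots$ by decreasing distance of the chosen edge from the start of $Q$, and put $D_r=d_1+\dots+d_r$. Requests $1,\dots,r-1$ all use the edge chosen for $r$. Hence $d_r>\sigma_r(Q)\ge D_{r-1}$, and so $D_r>2D_{r-1}$. Since $D_1>\beta(Q)/2$, we get $\sigma_r(Q)>2^{r-3}\beta(Q)$ for $r\ge2$. The left side of (2) is therefore at most $2+\sum_{r\ge3}2^{3-r}=4$.

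Let $e$ be tight for $i\in S$. For each other $h\in S$ that uses $e$, walk from $e$ along $P_h$ in both directions. In each direction, set $z_{i,e,e'}=1$ for the first edge $e'$ that is tight for $h$, if there is one. Such an edge has capacity less than $2d_h$, and these requests $h$ have total demand at most $\sigma_i(e)$. This gives (5).

For each $Q$ with $S\cap\mathcal R(Q)\neq\emptyset$, set $y_{h,Q}=1$ for the member $h$ of this set that has a tight edge farthest along $Q$. All remaining variables are zero, so (3) holds. If $e\in Q$ is tight for another member $i$, then $h$ uses $e$, and the first tight edge of $h$ beyond $e$ lies on $Q$. This gives (4). □

In Sections 3 and 4 we fix a feasible solution $(x,y,z)$ and ignore the requests with $x_i=0$. The *mass* of a set $S$ of requests is $x(S)=\sum_{i\in S}x_i$.

**Proposition 2.2.** *(a) For $\theta\ge1$, the requests $i\in\mathcal R(Q)$ with $\sigma_i(Q)<\theta\beta(Q)$ have mass at most $4\theta$.*

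*(b) If $e$ is tight for some request, the requests that use $e$ have mass at most $2U$.*

*(c) The set $\mathcal B$ of big requests has mass at most $2\min\{n,k\}$.*

**Proof:** Part (a) follows from (2). Part (b) follows from (1), since $c_e<2d_{\max}$. For (c), constraint (1) shows that each edge is tight for mass at most 2, and clearly $x(\mathcal B)\le k$. □

## 3 Rounding Tame Sets

We first identify sets of requests that can be rounded with constant loss. A *contact* is a triple $(j,i,e)$ in which $j\ne i$, the edge $e$ is tight for $i$, and $j$ uses $e$.

**Definition 3.1.** A set $\mathcal C$ of requests is *tame* if it comes with the following data:

- for each $j\in\mathcal C$, a set of $O(1)$ vertices of $P_j$, called its *anchors*, and a set $N(j)$ of requests of mass $O(1)$;
- for each $i\in\mathcal C$ and each edge $e$ tight for $i$, at most one edge of capacity at most $\sigma_i(e)/4$, called the *gate* of $(i,e)$.

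Moreover, every contact $(j,i,e)$ with $i,j\in\mathcal C$ must be *resolved*, meaning that one of the following holds.

- (T1) $P_i$ contains an anchor of $j$.
- (T2) $j\in N(i)$.
- (T3) $j$ uses the gate of $(i,e)$.

The constants hidden in this definition are absolute.

The *scale* of $j$ is $\lceil\log d_j\rceil$. A set of requests is *separated* if all its scales are congruent modulo 5. Let $\gamma\le1/600$ be a small constant, and let $X$ contain each request $j$ independently with probability $\gamma x_j$.

**Lemma 3.2.** *Let $J$ be separated, and let $\kappa_e\in[0,\infty]$ for each edge $e$. Suppose that $d_j\le\kappa_e$ whenever $j\in J$ uses $e$, and that $\sum_{j\in J:\,e\in P_j}d_jx_j\le8\kappa_e$. Then for each $j\in J$ there is an efficiently testable event, "$j$ is crowded", with the following properties.*

*(a) The event is increasing in $X$ and depends only on $(X\cap J)\setminus\{j\}$.*

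*(b) On each edge $e$, the uncrowded members of $X\cap J$, apart from one of largest demand, have total demand at most $\kappa_e/4$.*

*(c) The event has probability $O(\gamma d_j/\min_{e\in P_j}\kappa_e)$.*

**Proof:** We ignore the edges with $\kappa_e=\infty$. The *apex* of a request is the vertex of its path nearest the root. Order $J$ by non-decreasing depth of the apex. Let $m(e,s)$ be the mass of the members of $J$ of scale $s$ that use $e$, and put
$$u(e,s)=1+\Big\lfloor\tfrac1{100}\Big(m(e,s)+\sqrt{\kappa_e/2^s}\Big)\Big\rfloor .$$
A request $j$ of scale $s$ is crowded if, for some $e\in P_j$, at least $u(e,s)$ members of $X\cap J$ of scale $s$ precede $j$ and use $e$. Property (a) is immediate.

For (b), at most $u(e,s)$ uncrowded members of scale $s$ use $e$, as one sees by considering the last of them. Every scale present on $e$ satisfies $2^s<2\kappa_e$. Set aside a largest request of each scale. By separation, those set aside below the top scale have total demand at most $2\kappa_e/31$. The requests not set aside have total demand at most
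$$\tfrac1{100}\sum_s\Big(2^sm(e,s)+\sqrt{\kappa_e2^s}\Big)\le\tfrac1{100}(16\kappa_e+2\kappa_e).$$
Finally, $2/31+18/100<1/4$.

For (c), consider one of the two descending parts of $P_j$. A request that precedes $j$ and uses an edge of this part also uses all higher edges of the part. So, for each integer $u$, it suffices to examine the highest edge $e$ of the part with $u(e,s)=u$. Since $m(e,s)<100u$, that edge causes crowding with probability at most $(\gamma m(e,s))^u/u!\le(300\gamma)^u$.

Let $u_0$ be the least value of $u(e,s)$ on $P_j$. Summing over $u\ge u_0$ and over both parts gives $O(\gamma2^{-u_0})=O(\gamma/u_0^2)$. This proves (c), since $u_0^2>\min_{e\in P_j}\kappa_e/(2\cdot10^4d_j)$. □

**Lemma 3.3.** *Let $\mathcal C$ be tame and separated, and let $\gamma$ be a sufficiently small absolute constant. In polynomial time one can delete requests from $X\cap\mathcal C$ so that the survivors are routable, and each $j\in\mathcal C$ survives with probability at least $1/2$ given $j\in X$. Enlarging $X$ never saves a deleted request.*

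**Proof:** All requests in this proof belong to $\mathcal C$. An *arm* of $j$ is a nontrivial directed path from an anchor of $j$ to an endpoint of $P_j$. A request $i\neq j$ *blocks* $j$ if, for some arm $Q$ of $j$, we have $i\in\mathcal R(Q)$ and either $y_{i,Q}\ge x_i/2$ or $\sigma_i(Q)<4\beta(Q)$. By (3) and Proposition 2.2(a), the blockers of $j$ have mass at most 18 per arm.

Let $J_i$ be the set of requests $j\ne i$ that use a tight edge of $i$, have an anchor on $P_i$, and are not blocked by $i$. Suppose that $j\in J_i$ uses an edge $e$ tight for $i$. Then $e$ lies on an arm $Q$ of $j$ that starts on $P_i$, so $i\in\mathcal R(Q)$. Since $i$ does not block $j$, we obtain, using (4),
$$d_j\le\beta(Q)\le\sigma_i(e)/4\qquad\text{and}\qquad\sum_{e'\in P_j}z_{i,e,e'}\ge x_i/2. \tag{6}$$
By (1) and (5), it follows that
$$\sum_{j\in J_i:\,e\in P_j}d_jx_j\le\frac2{x_i}\sum_{e'}z_{i,e,e'}\sum_{j:\,e'\in P_j}d_jx_j\le8\sigma_i(e).$$
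Thus Lemma 3.2 applies to $J_i$, with $\kappa_e=\sigma_i(e)$ on the tight edges of $i$ and $\kappa_e=\infty$ elsewhere. It also applies to $\mathcal C$, with $\kappa_e=c_e$.

We delete $j\in X$ if any of the following holds. All three conditions refer to the original sample.

1. $j$ is crowded in $\mathcal C$.
2. $X\setminus\{j\}$ contains a blocker of $j$ or a member of $N(j)$.
3. For some $i\in X$, the request $j$ belongs to $J_i$ and is crowded in $J_i$.

These events are increasing in $X$. Given $j\in X$, the first two have probability $O(\gamma)$. Since $i\notin J_i$, the third has probability at most
$$\sum_{i:\,j\in J_i}\gamma x_i\cdot O\big(\gamma d_j/\sigma_i(P_j)\big).$$
Assign each $i$ in this sum to an arm $Q$ that starts on $P_i$ and contains an edge attaining $\sigma_i(P_j)$. By (6), $d_j/\sigma_i(P_j)\le\beta(Q)/\sigma_i(Q)\le1$. Constraint (2) now bounds the sum by $O(\gamma^2)$. Hence $j$ survives with probability at least $1/2$ when $\gamma$ is small.

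It remains to check feasibility. By the first rule, the load on any edge $e$ is at most the largest surviving demand on $e$ plus $c_e/4$. In particular it is at most $5c_e/4$, and it is at most $c_e$ if $e$ is tight for no survivor.

Suppose that $e$ is tight for a survivor $i$, and consider the other survivors $j$ on $e$. None of them satisfies (T2), since $i$ survived. Those satisfying (T3) all use the gate, so their total demand is at most $5\sigma_i(e)/16$. Those satisfying (T1) belong to $J_i$ and are uncrowded there. By (6) and Lemma 3.2(b), their total demand is at most $\sigma_i(e)/2$. So the load on $e$ is at most $d_i+\sigma_i(e)=c_e$. □

## 4 Partitioning the Requests into Tame Sets

The following theorem is the main step.

**Theorem 4.1.** *Let $L\ge2$ be an integer. In time polynomial in $L$ and the input size, one can partition the requests into $O(\min\{\log L,\log\log U\})$ tame sets and an exceptional set of mass at most $128\cdot2^{-L}x(\mathcal B)$. The exceptional set is empty if $2^L\ge2x(\mathcal B)$.*

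The requests that are not big have no contacts among themselves, so they form one tame set. In the rest of this section all requests are big.

### 4.1 Markings

A *marking* is a set $M\subseteq V$ that contains the root and is closed under lowest common ancestors. Its *cells* are the components of $T-M$. Its *spines* are the paths that join two marks and have no mark in their interior.

Closure has the following consequences. Every spine joins a non-root mark to its nearest marked proper ancestor, so there are $|M|-1$ spines, and they are edge-disjoint. A cell has one marked neighbor above it and at most one below it, since two below would have their lowest common ancestor in the cell. We call these neighbors its *boundary*. At most one spine passes through a cell, and that spine joins its two boundary vertices.

A request $i$ is *crossing* if $P_i$ contains a mark. It is *deep on* a spine $Q$ if $\sigma_i(Q)<4\beta(Q)$, and it is *deep* if it is deep on some spine. If $M\subseteq M'$ are markings, each spine of $M$ is a concatenation of spines of $M'$. So both properties persist when marks are added.

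**Lemma 4.2.** *Let $M$ be a marking.*

*(a) Every crossing request that is deep on a spine $Q$ contains an end of $Q$. These requests have mass at most 32.*

*(b) If a cell $C$ of $M$ contains $h$ marks of a marking $M'\supseteq M$, then at most $2h$ spines of $M'$ have an end in $C$.*

*(c) Given vertex weights $\pi\ge0$, one can efficiently find a marking $M'\supseteq M$ whose cells all have weight at most 1, with at most $2\pi(C)$ new marks in each cell $C$ of $M$. No mark is added to a cell of weight at most 1.*

**Proof:** (a) The first claim is clear if $Q$ is a single edge. Otherwise the request meets the cell through which $Q$ passes, and it must leave that cell through the boundary. For the mass, apply Proposition 2.2(a) to both orientations of $Q$.

(b) There are no such spines if $h=0$. A spine is determined by its lower end. For the spines in question, that end is one of the $h$ marks or the lower boundary vertex of $C$.

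(c) While a component of unmarked vertices has weight more than 1, mark a deepest vertex whose subtree within that component has weight more than 1. The subtrees used are disjoint, so this creates at most $\pi(C)$ marks in $C$. Now add these marks to $M$ one at a time. After adding $v$, closure requires at most one further mark, namely the lowest common ancestor of $v$ and the lower boundary vertex of its cell. This mark lies in the same cell. □

### 4.2 A Hierarchy of Markings

We construct markings $M_0\subseteq M_1\subseteq\dots\subseteq M_L$, and refer to the index as the *level*. Let $a_j$ be the first level at which $j$ is crossing, and let $b_j$ be the first level at which it is deep. Each is $L+1$ if there is no such level.

If $a_j\le L$, split $P_j$ into two *halves* at one of its marks in $M_{a_j}$. The *tip* of a half is the endpoint of $P_j$ at which it terminates. Let $e$ be an edge of a half $H$ of $j$, and let $\ell\ge a_j-1$ be a level. We will use the following alternative.

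> (★) Either $H$ contains a level-$\ell$ spine through $e$, or the part of $H$ between $e$ and the tip contains no mark of $M_\ell$.

Indeed, if $\ell=a_j-1$ then $P_j$ contains no mark. Otherwise the splitting vertex is marked, and if there is also a mark between $e$ and the tip, then the marks nearest to $e$ on its two sides bound a spine.

Let $\alpha(H)$ be the first level at which $H$ contains a spine having an edge that is tight for some request. Put $\alpha(H)=L+1$ if there is no such level. Note that $\alpha(H)\ge a_j$. Finally, let $\Lambda=\lceil\log U\rceil+9$.

The construction is driven by *tokens*. A token belongs to a request $j$, sits on an endpoint of $P_j$, and has a release time $\rho$ and a deadline $\tau>\rho$. At each level $\ell>\rho$ it has weight $x_j2^{\ell-\tau}$. There are three kinds.

- **Initial tokens.** Each endpoint of each request has a token with $\rho=-1$ and $\tau=L$.
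- **Depth tokens.** Suppose that $a_j\ge1$ and $\max\{a_j,b_j\}\le L$. Both tips of $j$ get a token with $\rho=\max\{a_j,b_j\}$ and $\tau=\rho+13\lambda$, where $\lambda=\rho-a_j+1$.
- **Contact tokens.** Suppose that $a_j\ge1$ and a half $H$ of $j$ has $\alpha(H)\le L$. Its tip gets a token with $\rho=\alpha(H)$ and $\tau=\rho+\Lambda$.

Let $\pi_\ell(v)$ be the total weight at level $\ell$ of the tokens on $v$ released before level $\ell$. Start with $M_{-1}$ consisting of the root, and obtain $M_\ell$ from $M_{\ell-1}$ by applying Lemma 4.2(c) to $\pi_\ell$. This is well defined, because $\pi_\ell$ depends only on earlier markings. Every cell $C$ of $M_\ell$ has $\pi_\ell(C)\le1$, which gives the next statement.

**Proposition 4.3.** *For each cell $C$ of $M_\ell$, the requests that have a token in $C$ with deadline at most $\ell$ have mass at most 1.*

New marks release tokens, and tokens create marks. The deadlines are late enough to keep this process under control.

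**Lemma 4.4.** *If $C$ is a cell of $M_\ell$ and $0\le\ell\le m\le L$, then $|M_m\cap C|\le4^{m-\ell+1}$.*

**Proof:** We use induction on $m$; the case $m=\ell$ is trivial. It suffices to show that $\pi_{\ell+s}(C)\le4^s$ for $1\le s\le m-\ell$, since Lemma 4.2(c) then gives $|M_m\cap C|\le\sum_s2\cdot4^s\le4^{m-\ell+1}$.

The tokens released before level $\ell$ contribute $2^s\pi_\ell(C)\le2^s$. Now fix a release time $\rho=\ell+v$ with $0\le v<s$. Since $\rho<m$, the induction hypothesis applies to $M_\rho$.

For $1\le\lambda\le\rho$, consider the cells of $M_{\rho-\lambda}$ that meet $C$. Either there is one such cell and it contains $C$, or all of them lie in $C$. Together they therefore contain at most $\max\{4^{\lambda+1},4^{v+1}\}$ marks of $M_\rho$. Let $\mathcal Q_\lambda$ be the set of level-$\rho$ spines with an end in one of these cells. By Lemma 4.2(b),
$$|\mathcal Q_\lambda|\le8\cdot4^{\lambda+v}.$$

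A request with a depth token in $C$ with parameters $\rho$ and $\lambda$ lies inside one of these cells, because $a_j-1=\rho-\lambda$. At level $\rho$ it is both crossing and deep. By Lemma 4.2(a), it is deep on a spine of $\mathcal Q_\lambda$, and such requests have mass at most $32|\mathcal Q_\lambda|$. The depth tokens released at $\rho$ thus contribute at most
$$\sum_{\lambda\ge1}2\cdot256\cdot4^{\lambda+v}\cdot2^{s-v-13\lambda}=\tfrac{512}{2047}\,2^{s+v}.$$

Next, let $H$ be a half with a contact token in $C$ released at $\rho$. It contains a level-$\rho$ spine $Q$ with an edge $e$ that is tight for some request. By the minimality of $\alpha(H)$, it contains no level-$(\rho-1)$ spine through $e$. By (★), the part of $H$ between $e$ and the tip lies in one cell of $M_{\rho-1}$. This part contains an end of $Q$, so $Q\in\mathcal Q_1$. By Proposition 2.2(b), the requests containing a given such $Q$ have mass at most $2U$. The contact tokens released at $\rho$ thus contribute at most
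$$2U\cdot32\cdot4^v\cdot2^{s-v-\Lambda}\le\tfrac18\,2^{s+v}.$$

Summing over $v$ gives $\pi_{\ell+s}(C)\le2^s+\frac12\sum_{v<s}2^{s+v}\le4^s$. □

### 4.3 Proof of Theorem 4.1

We first fix the gates. The spines of the various levels that contain a given edge $e$ are nested. If $e$ is tight for $i$, take the shortest of them with $4\beta(Q)\le\sigma_i(e)$, if there is one. The gate of $(i,e)$ is an edge of minimum capacity on this spine.

Anchors and the sets $N(i)$ are supplied by two operations. Each request performs $O(1)$ of them, and operations at levels outside $[0,L]$ are ignored.

- To *anchor $j$ at level $\ell$*, take the at most two cells of $M_\ell$ that contain an endpoint of $P_j$. For each of their boundary vertices, make the nearest vertex of $P_j$ an anchor. This creates at most four anchors.
- To let *$i$ watch level $\ell<a_i$*, take the cell of $M_\ell$ that contains $P_i$. Add to $N(i)$ all requests that have a token there with deadline at most $\ell$. By Proposition 4.3, this adds mass at most 1.

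Call a level $\ell\ge a_j-1$ *safe* for a contact $(j,i,e)$ if $P_j$ contains no level-$\ell$ spine $Q$ through $e$ with $\sigma_i(e)<4\beta(Q)$. In particular, such a level is safe if $\ell=a_j-1$ or if $\ell<b_i$.

**Lemma 4.5.** *Let $(j,i,e)$ be a contact with $a_j\le L$, let $H$ be the half of $j$ containing $e$, and let $\ell$ be safe. The contact is resolved in each of the following cases.*

*(a) $a_i\le\ell$, and $j$ is anchored at level $\ell$.*

*(b) $i$ watches level $\ell$, and $j$ has a token with deadline at most $\ell$ on the tip of $H$.*

**Proof:** If $H$ contains a level-$\ell$ spine through $e$, then by safety this spine contains the gate, and (T3) holds. Otherwise, by (★), the tip of $H$ lies in a cell $C$ of $M_\ell$ that meets $P_i$.

In case (a), $P_i$ contains a mark, and hence a boundary vertex $v$ of $C$. Since $P_i$ also meets $P_j$, it contains the vertex of $P_j$ nearest to $v$. This is (T1). In case (b), $C$ is the cell containing $P_i$, and (T2) holds. □

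We now classify the requests by the pair $(a_j,b_j)$.

**The extreme levels.** The exceptional set consists of the requests with $a_j=b_j=0$. The marking $M_0$ has at most $2\pi_0(V)=4\cdot2^{-L}x(\mathcal B)$ spines, so Lemma 4.2(a) gives the stated bound on its mass. If $2^L\ge2x(\mathcal B)$, then $\pi_0(V)\le1$, so $M_0$ has no spines and the exceptional set is empty.

Three further classes are tame.

- The requests with $a_j=0<b_j$. Anchor them at level 0 and apply Lemma 4.5(a).
- The requests with $1\le a_j\le L<b_j$. Anchor them at level $L$ and apply Lemma 4.5(a).
- The requests with $a_j=L+1$. Let them watch level $L$. Two of them in contact lie in the same cell of $M_L$, so the initial tokens give (T2).

Every remaining request is either *late*, with $1\le a_j<b_j\le L$, or *early*, with $b_j\le a_j$ and $1\le a_j\le L$. The next two lemmas therefore complete the proof of Theorem 4.1. All the constructions in them take polynomial time.

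**Lemma 4.6.** *The late requests can be partitioned into $O(\log\min\{L,\Lambda\})$ tame sets.*

**Proof:** Each late request $i$ watches level $a_i-1$.

First consider the requests with $b_j-a_j>\Lambda$; we claim that they form a single tame set. For each half $H$ of such a request $j$, anchor $j$ at levels $\alpha(H)-1$ and $\alpha(H)+\Lambda$. Let $(j,i,e)$ be a contact within this set, let $H$ be the half of $j$ containing $e$, and write $\alpha=\alpha(H)$.

- Suppose that $a_i\le\alpha-1$. Since $e$ is tight for $i$, the path $P_j$ contains no level-$(\alpha-1)$ spine through $e$. So level $\alpha-1$ is safe, and Lemma 4.5(a) applies.
- Suppose that $\alpha\le a_i\le\alpha+\Lambda$. Then $\alpha+\Lambda\le a_i+\Lambda<b_i\le L$. So level $\alpha+\Lambda$ is safe, and Lemma 4.5(a) applies.
- Suppose that $a_i>\alpha+\Lambda$. Then the contact token of $H$ has deadline at most $a_i-1$. That level is less than $b_i$, so it is safe, and Lemma 4.5(b) applies.

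Group the other late requests by the value $t=\lfloor\log(b_j-a_j)\rfloor$, which is at most $\log\min\{L,\Lambda\}$. In group $t$, anchor $j$ at the levels $a_j-1+r2^t$ for $r=0,\dots,28$. The depth tokens of $j$ have deadline
$$\tau_j=a_j-1+14(b_j-a_j+1)\le a_j-1+28\cdot2^t .$$
Let $(j,i,e)$ be a contact within the group.

- If $a_i<a_j$, apply Lemma 4.5(a) at level $a_j-1$.
- If $a_j\le a_i\le\tau_j$, let $\ell$ be the first of the listed levels with $\ell\ge a_i$. Then $\ell<a_i+2^t\le b_i$, and Lemma 4.5(a) applies at $\ell$.
- If $a_i>\tau_j$, apply Lemma 4.5(b) at level $a_i-1$. □

**Lemma 4.7.** *The early requests can be partitioned into $O(\log\min\{L,\Lambda\})$ tame sets.*

**Proof:** For an early request $j$, let $C_j$ be the cell of $M_{a_j-1}$ that contains $P_j$. The depth tokens of $j$ have deadline $a_j+13$.

Anchor each early request $i$ at level $a_i-1$, and let it watch levels $a_i-1$ and $b_i-1$. Also add to $N(i)$ every early request $j$ such that
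$$P_i\subseteq C_j\qquad\text{and}\qquad a_j\in[a_i-13,a_i]\cup[b_i-13,b_i].$$
For a fixed value of $a_j$, these requests lie in one cell of $M_{a_j-1}$, and they are both crossing and deep at the next level. By Lemmas 4.4 and 4.2, their mass is at most $16\cdot2\cdot32$. So $N(i)$ has mass $O(1)$.

Consider a contact $(j,i,e)$ between early requests that is not yet resolved. Lemma 4.5(a) at level $a_j-1$ rules out $a_i<a_j$. Hence $a_j\le a_i$, and so $P_i\subseteq C_j$. Since $j\notin N(i)$, we have $a_j+13\le a_i-1$, and also either $a_j+13\le b_i-1$ or $a_j>b_i$. The first of these two alternatives is ruled out by Lemma 4.5(b) at level $b_i-1$. By the same lemma, level $a_i-1$ is not safe. Thus every unresolved contact satisfies
$$b_i<a_j<a_i,\qquad\text{and $P_j$ contains the spine through $C_i$.} \tag{7}$$
In particular, the early requests with $a_j=b_j$ form a tame set. From now on we consider those with $b_j<a_j$.

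For $b_j\le\ell<a_j$, let $Q_j^\ell$ be the spine through the level-$\ell$ cell that contains $P_j$. Choose a tight edge $e_j$ of $j$ on $Q_j^{b_j}$ with $\sigma_j(e_j)<4\beta(Q_j^{b_j})$. The spines $Q_j^\ell$ shrink as $\ell$ grows, and all of them contain $e_j$. Write $Q_j=Q_j^{a_j-1}$. Condition (7) gives
$$Q_j=Q_i^{a_j-1}\qquad\text{and}\qquad Q_i\subseteq P_j. \tag{8}$$

Give each request an interval of integers:
$$
I_j=\begin{cases}
[\,b_j,\ a_j-1\,]&\text{if }L\le\Lambda,\\
\big[\lfloor\log\beta(Q_j^{b_j})\rfloor,\ \lfloor\log\beta(Q_j)\rfloor\big]&\text{if }L>\Lambda.
\end{cases}
$$
A spine with a tight edge has $d_{\min}\le\beta<2d_{\max}$. So all the intervals lie in a range of $O(\min\{L,\Lambda\})$ integers. By (7) and (8), for an unresolved contact the right end of $I_j$ lies in $I_i$.

Number the integers of this range $1,2,\dots$. The *pivot* of $I_j$ is its unique element whose number is divisible by the highest power of two. Group the requests by this power, obtaining $O(\log\min\{L,\Lambda\})$ groups. Two intersecting intervals in one group have the same pivot, since otherwise an element with a higher power would lie between their pivots.

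Fix a request $i$ with pivot $q$. Let $Z$ be the set of requests $j$ in its group that form an unresolved contact $(j,i,e)$, and suppose that $Z\neq\emptyset$. All members of $Z$ have pivot $q$. We claim that some spine $Q^*\supseteq Q_i$ satisfies $\sigma_j(Q^*)<8\beta(Q^*)$ for every $j\in Z$.

If $L\le\Lambda$, take $Q^*=Q_i^q$. It equals $Q_j^q$ for every $j\in Z$, so each such $j$ is deep on it. If $L>\Lambda$, the spines $Q_j$ with $j\in Z$ are nested by (8), and we let $Q^*$ be the longest. Then $\beta(Q^*)\ge2^q$, while every $j\in Z$ has $e_j\in Q^*$ and $\sigma_j(e_j)<4\cdot2^{q+1}$. This proves the claim.

By (8), all members of $Z$ contain a fixed vertex $v$ of $Q_i$. Split $Q^*$ at $v$ into at most two paths directed away from $v$. Proposition 2.2(a) with $\theta=8$ gives $x(Z)\le64$. Adding $Z$ to $N(i)$ resolves the remaining contacts, so each group is tame. □

## 5 Approximation Ratios and the Integrality Gap

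Each tame set splits into five separated tame sets, so Lemma 3.3 can be applied after Theorem 4.1. Let $L_0=\lceil\log(4\min\{n,k\})\rceil$. By Proposition 2.2(c), the exceptional set is empty when $L=L_0$.

**Proof of Theorem 1.1:** Solve **Tree-LP** and apply Theorem 4.1 with $L=\min\{L_0,\lceil\log W\rceil+8\}$. The exceptional set is either empty or has mass at most $x(\mathcal B)/(2W)$. Its contribution to the objective is therefore at most $w_{\min}x(\mathcal B)/2$, which is at most half the LP optimum.

The other requests form $O(\log\log\min\{n,k,U,W\})$ separated tame sets. Choose the set $\mathcal C$ with the largest contribution. Lemma 3.3 returns a routable set of expected weight at least $(\gamma/2)\sum_{j\in\mathcal C}w_jx_j$. □

**Proof of Theorem 1.2:** Let $K=\lceil128W\rceil$. Start with only the root marked. While some component of unmarked vertices contains $K$ simultaneously routable requests, mark a deepest vertex whose subtree within that component contains such a set. This can be tested by enumeration. If $h$ marks are made, the $h$ witnessing sets lie in disjoint subtrees, so $hKw_{\min}\le\mathrm{OPT}$.

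Closing under lowest common ancestors gives a marking with at most $2h$ spines. Apply Lemma 4.2(a) to the incidence vector of an optimal solution. Its requests that are both crossing and deep have weight at most $64h\,w_{\max}\le\mathrm{OPT}/2$. The other requests are of three kinds.

- The non-crossing requests. We optimize over them exactly, cell by cell, since a routable set inside a cell has fewer than $K$ members.
- The crossing requests that are not big. They form a tame set.
- The big crossing requests that are not deep. They form a tame set by Lemma 4.5(a), with this marking as level 0; that part of the lemma does not use tokens.

The last two sets are tame for every fractional solution. For each of them, we solve **Tree-LP** restricted to the set and round by Lemma 3.3, losing a constant factor. We return the best of the three solutions. □

**Proof of Theorem 1.4:** Let $f$ be the objective, let $F$ be its multilinear extension, and let $P$ be the projection of the feasible region of **Tree-LP** onto $x$. We can optimize linear functions over $P$ in polynomial time, and $P$ contains the unit vectors. It is down-closed, since all variables with first index $i$ can be scaled down together. We use two results of [7].

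- For such a polytope, one can find in randomized polynomial time a point $x\in P$ with $F(x)$ at least a constant fraction of the maximum of $f$ over the integral points of $P$ [7, Theorem 1.1].
- Consider a rule that, for every $x\in P$, selects a feasible subset of a sample $X$ drawn with marginals $\gamma x$. Suppose that it keeps each $j$ with probability at least $c$ given $j\in X$, and that enlarging a sample containing $j$ never makes $j$ more likely to be kept. Then an efficiently computable subset of the selection has expected value at least $cF(\gamma x)$ [7, Theorem 1.3].

Apply Theorem 4.1 with $L=L_0$, pick one of the resulting separated tame sets uniformly at random, and apply Lemma 3.3. This rule has the required properties, with $c=\Omega(1/\log\log\min\{n,k,U\})$. Finally, $F(\gamma x)\ge\gamma F(x)$, because $F$ is non-negative and concave along non-negative directions. □

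**Proof of Corollary 1.5:** Suppose that requests sharing an edge have demands within a factor $U'\ge2$. Group the requests by $\lfloor\log_{U'}d_j\rfloor$. Distinct groups of the same parity share no edge. Choose a parity at random, and round the restrictions of $x$ to its groups independently. This loses a factor of two and preserves the monotonicity used for Theorem 1.4. For linear objectives, the same argument applies to the weights. □

**Proof of Theorem 1.3:** We construct instances $T_t$ in which each request *owns* one edge of its path, and each edge has one owner. Two requests *conflict* if one uses the edge owned by the other. The instance $T_0$ is a single edge from the root to a leaf, with one request of weight 1.

Suppose that $T_t$ has $m_t$ leaves. To form $T_{t+1}$, take an *outer* copy of $T_t$ and do the following at each of its leaves $v$.

- Attach an *inner* copy of $T_t$ rooted at $v$, with its weights divided by $2m_t$.
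- For each leaf $v'$ of this inner copy, add a new leaf $v''$ adjacent to $v$. Add a request from $v''$ to $v'$ that owns the edge $vv''$. It has weight $(3/2)^t/(2m_t^2)$ and *generation* $t+1$.

Copied requests keep their generations, and the request of $T_0$ has generation 0. Note that $m_{t+1}=2m_t^2$.

By induction, the owners along a root-to-leaf path are pairwise non-conflicting. A new request conflicts only with the owners along one such path of an inner copy. Hence the conflict graph has no triangle.

In the final instance, which has $k=n-1$ requests, give generation $s$ the demand $(2k)^{-s}$, and let the capacity of each edge be the demand of its owner. The other users of an edge have later generations than its owner, so together they demand at most half its capacity. Thus the only tight edge of a request is the one it owns, and there its slack is zero. In particular, routable sets are free of conflicts.

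Any two members of a set $\mathcal R(Q)$ conflict, so $|\mathcal R(Q)|\le2$. Therefore setting all $x$ and $y$ variables to $1/2$ and $z=0$ is feasible. The total weight $A_t$ of $T_t$ satisfies $A_{t+1}=\frac32A_t+\frac12(3/2)^t$. Hence $A_t=(1+t/3)(3/2)^t$, and the LP optimum is at least $A_t/2$.

For a conflict-free set $S$, call a leaf *covered* if its path to the root contains an edge owned by a member of $S$. We claim that $w(S)$ is at most $(3/2)^t$ times the fraction of covered leaves. This is clear for $t=0$.

In $T_{t+1}$, use the induction hypothesis to charge the weight of the outer requests to the covered outer leaves, at most $(3/2)^t/m_t$ to each. Now fix an outer leaf $v$. Let $\varphi$ be the fraction of the leaves of its inner copy that are covered within that copy. Let $\psi$ be the fraction of the new requests at $v$ that belong to $S$. Since $S$ has no conflicts, $\varphi+\psi\le1$. By induction, the inner and new requests of $S$ at $v$ have weight at most $(3/2)^t(\varphi+\psi)/(2m_t)$. There are two cases.

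- If $v$ is covered in the outer copy, the total charge at $v$ is at most $(3/2)^{t+1}/m_t$. All leaves below $v$ are covered, and they are a $1/m_t$ fraction of all leaves.
- Otherwise $v$ receives no outer charge, and the covered leaves below $v$ are a $(\varphi+\psi)/(2m_t)$ fraction of all leaves.

Summing over $v$ proves the claim. The integrality gap of $T_t$ is therefore at least $(1+t/3)/2$.

Finally, the number of vertices satisfies $n_{t+1}\le2n_t^2$, so $\log n=O(2^t)$. The weights lie in $[1/m_t,(3/2)^t]$, and $U=(2k)^t$. Hence $\log\log\max\{n,k,U,W\}=O(t)$. □

## 6 Conclusions

Several questions remain.

- Theorem 1.3 limits only our relaxation. Theorem 1.2 bypasses it for each fixed $W$. Is there likewise an absolute constant ratio in polynomial time for each fixed $U$?
- Can the running time in Theorem 1.2 be reduced to $g(W)$ times a fixed polynomial, for some function $g$?
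- On trees of very small pathwidth $p$, the $O(p)$ bound of [1] is still better than Theorem 1.1. Is there a ratio that is sublinear in $p$ and independent of the other parameters?
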